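\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[final]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Orders of Discrete-Time Approximation for Controlled McKean-Vlasov and Interacting Particle Diffusions with State-Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

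\begin{document}
\maketitle

\begin{abstract}
We determine how far the $O(h^{1/2})$ estimates for discrete-time McKean-Vlasov control with time step $h$ can be improved. We consider finite horizon problems with relaxed controls and uncontrolled, possibly degenerate noise. The data are bounded and Lipschitz in the state and in the Wasserstein distance $\cW_p$, and the drift and running cost have Lipschitz gradients in the state. (i) For $1<p<\infty$, piecewise constant controls lose at most $O(h^{(2p-1)/(3p-2)})$, which is $O(h^{3/4})$ for $p=2$. For $p=1$ they lose $O(h\log(1/h))$, and $O(h\sqrt{\log(1/h)})$ if the noise is additive. For additive noise, the Euler-Maruyama model obeys the same bounds. (ii) Planar control-affine examples with additive noise show that the worst-case rates $h^{(2p-1)/(3p-2)}$ and $h\sqrt{\log(1/h)}$ are attained. In particular, first order convergence fails even for $\cW_1$-Lipschitz data that do not depend on the state. Both parts follow from sharp estimates on the speed of the law of a controlled degenerate diffusion. (iii) For $N$ centrally controlled particles, with $p=1$, additive noise and dimension $d\ge3$, the worst-case loss of piecewise constant controls is of exact order $h\sqrt{\log(1/h)}+\min\{h^{1/2},N^{-1/d}\}$.
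\end{abstract}

\tableofcontents

\section{Introduction}

A large population of cooperating agents is often modelled by one representative agent whose dynamics and costs depend on its own distribution. The state then solves a controlled McKean-Vlasov equation
\begin{equation}\label{Estate}
dX_t=b(X_t,\mu_t,U_t)\,dt+\sigma(X_t,\mu_t)\,dW_t,\qquad \mu_t=\cL(X_t),\qquad X_0=x\in\RR^d .
\end{equation}
To compute or implement a control, one usually holds it constant over intervals of length $h$. In this paper we find the worst-case order of the resulting loss when the data are smooth in the state and only Lipschitz in the law. Costs such as the Wasserstein distance to a target distribution have this limited regularity. Table~\ref{Tsummary} gives an overview.

Our starting point is the work of Pradhan and Y\"uksel \cite{PY}. They assume bounded data that are Lipschitz in the state and in $\cW_1$, and allow $\sigma$ to be degenerate. They show that the discrete-time values converge. They also bound the Euler-Maruyama error of the cost by $Ch^{1/2}$, uniformly over piecewise constant controls \cite[Corollary~4.8]{PY} and, for the particle system, uniformly in $N$ \cite[Section~5]{PY}. Under these hypotheses alone, a kink of the cost in the state already forces a loss of order $h^{1/2}$ (Remark~\ref{Rkink}). That obstruction is unrelated to the mean field. We remove it by asking for Lipschitz gradients in the state, and study what remains.

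For classical diffusions with Lipschitz data and controlled volatility, piecewise constant controls were shown to converge at order $1/6$ in \cite{Kry} and at order $1/4$ in \cite{JPR}. For mean-field problems, the closest result to ours is that of Reisinger, Stockinger, Tsianni and Zhang \cite{RSTZ}. Allowing interaction through the controls, they obtain order $1/2$ for linear-convex models, and order $1$ when the value functions are sufficiently smooth on the space of measures. Error estimates for path-dependent models are given in \cite{BCLR}. For the limit $N\to\infty$ \cite{Lac}, the effect of costs that are only Wasserstein-Lipschitz has been quantified in \cite{DDJ,Mun}. We are not aware of a corresponding result for the time step.

The question turns out to be one about the speed of the curve $t\mapsto\mu_t$. Following each path gives $\cW_p(\mu_t,\mu_{t+h})\le Ch^{1/2}$. Without noise the curve is Lipschitz, and with non-degenerate additive noise it is absolutely continuous in $\cW_2$ at positive times (Remark~\ref{Rneeded}). Degenerate noise behaves differently from both. The controller can record fine features of the noise in a noiseless coordinate, and diffusion then erases the correlation quickly.

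Our results are as follows.
\begin{itemize}
\item For bounded Lipschitz coefficients and every admissible control, the flow is H\"older continuous in $\cW_p$ away from $t=0$, with exponent $(2p-1)/(3p-2)$, for $1<p<\infty$. For $p=1$ the modulus is $h\log(1/h)$. It improves to $h\sqrt{\log(1/h)}$ on average over time if $\sigma$ is constant (Theorem~\ref{Treg}).

\item If, in addition, the drift and running cost have Lipschitz gradients in the state, the same quantities bound the loss of piecewise constant relaxed controls (Theorem~\ref{Tsampled}). For constant $\sigma$ they also bound the error of the Euler-Maruyama model (Theorem~\ref{Teuler}). No convexity or regularity of a value function is assumed.

\item Our main result, Theorem~\ref{Tlower}, gives the lower bounds $h^{(2p-1)/(3p-2)}$ for $p>1$ and $h\sqrt{\log(1/h)}$ for $p=1$, in every dimension $d\ge2$. The cost in these examples depends on $h$. We also construct a single cost that attains the bound on the loss along a sequence of steps, up to a factor that vanishes as slowly as one wishes. For $p=1$ the examples satisfy the standing assumptions of \cite{PY}.

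\item For the same class of data with $p=1$, constant $\sigma$ and $d\ge3$, we find the worst-case loss for every number of particles (Theorem~\ref{Tparticles}). It is of order $h^{1/2}$ exactly when $N=O(h^{-d/2})$.
\end{itemize}
For $p=1$ and non-constant $\sigma$, our upper and lower bounds differ by a factor $\sqrt{\log(1/h)}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Model & Lower bound & Upper bound\\ \hline
McKean-Vlasov, $1<p<\infty$, $d\ge2$ & \multicolumn{2}{c|}{$h^{(2p-1)/(3p-2)}$}\\ \hline
McKean-Vlasov, $p=1$, $d\ge2$ & $h\sqrt{\log(1/h)}$ & $h\log(1/h)$\\ \hline
McKean-Vlasov, $p=1$, $d\ge2$, constant $\sigma$ & \multicolumn{2}{c|}{$h\sqrt{\log(1/h)}$}\\ \hline
$N$ particles, $p=1$, $d\ge3$, constant $\sigma$ & \multicolumn{2}{c|}{$h\sqrt{\log(1/h)}+\min\{h^{1/2},N^{-1/d}\}$}\\ \hline
\end{tabular}
\caption{Worst-case loss of piecewise constant controls under Assumptions~\ref{Alip} and~\ref{Asmooth}.}
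\label{Tsummary}
\end{table}

Several of our tools are known. Freezing the coefficients shortly before the time of interest is the method of Fournier and Printems \cite{FP}, and using a sequence of such approximations is close in spirit to \cite{BC}. The coupling in Lemma~\ref{Lcoupling} keeps two paths together step by step; compare \cite{Vol}. The square function bound \eqref{Esquare} is classical (see, e.g., \cite{Dor}), as is the use of lacunary sawtooth sums to test it. Averaging a control over the previous step is a standard device. An upper bound $h\sqrt{\log(1/h)}$ also appears in \cite{AJK}, for the Euler marginals of an uncontrolled uniformly elliptic diffusion.

\section{The Control Problem and Its Discrete-Time Models}\label{Smodel}

Fix $T>0$ and $p\in[1,\infty)$, and let $\Act$ be a compact metric space of actions. We write $\cP_p(\RR^d)$ for the probability measures with finite $p$-th moment, $\cW_p$ for the Wasserstein distance of order $p$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

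An \emph{admissible control} is a progressively measurable $\cP(\Act)$-valued process $U$ on some filtered space $(\Omega,\cF,(\cF_t),\bP)$ carrying a $d$-dimensional $(\cF_t)$-Brownian motion $W$. The class of these controls is $\Uadm$. As in \cite{PY}, a function of the action is extended to $\cP(\Act)$ by integration. The cost and the value are
\[
\cJ_T^U=\bE\Big[\int_0^Tc(X_t,\mu_t,U_t)\,dt+c_T(X_T,\mu_T)\Big],\qquad V_T=\inf_{U\in\Uadm}\cJ_T^U ,
\]
where $X$ solves \eqref{Estate}. We suppress the initial state from the notation.

\begin{assumption}\label{Alip}
The functions $b,\sigma,c,c_T$ are jointly continuous and bounded by $K$. Each of them, denoted by $f$, satisfies
\[
|f(x,\mu,\zeta)-f(y,\nu,\zeta)|\le K\big(|x-y|+\cW_p(\mu,\nu)\big)
\]
for $x,y\in\RR^d$, $\mu,\nu\in\cP_p(\RR^d)$ and $\zeta\in\Act$. The functions $\sigma$ and $c_T$ do not depend on $\zeta$.
\end{assumption}

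\begin{assumption}\label{Asmooth}
Each $f\in\{b,c\}$ is differentiable in $x$, and $|\nabla_xf(x,\mu,\zeta)-\nabla_xf(y,\mu,\zeta)|\le K|x-y|$.
\end{assumption}

For $p=1$, Assumption~\ref{Alip} is the standing hypothesis of \cite{PY}. It becomes weaker as $p$ grows. Picard iteration in $L^{\max(p,2)}$ gives a unique solution of \eqref{Estate} for each $U\in\Uadm$. Below, $C$ denotes constants that depend only on $K,T,d,p$. For each fixed moment exponent $q$ that we use, the Burkholder-Davis-Gundy (BDG) inequality gives
\begin{equation}\label{Ehalf}
\|X_t-X_s\|_q+\cW_p(\mu_s,\mu_t)\le C|t-s|^{1/2}.
\end{equation}

Time steps satisfy $h\le\min\{1/8,T/2\}$ and $T/h\in\mathbb N$, and we put $t_k=kh$. Let $\Uadm^h$ be the class of $U\in\Uadm$ such that $U_t=U_{t_k}$ on every grid interval $[t_k,t_{k+1})$. These controls may use all of $\cF_{t_k}$, including private randomization. We consider the two discrete-time models of \cite[Section~4]{PY}.

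\medskip
\noindent\textbf{Sampled Model:} The dynamics are exact and only the control is restricted:
\[
\widetilde V_T^h=\inf_{U\in\Uadm^h}\cJ_T^U .
\]

\noindent\textbf{Euler-Maruyama Model:} For $U\in\Uadm^h$, let $\bar X_0=x$, $\bar\mu_k=\cL(\bar X_k)$ and
\begin{gather*}
\bar X_{k+1}=\bar X_k+h\,b(\bar X_k,\bar\mu_k,U_{t_k})+\sigma(\bar X_k,\bar\mu_k)(W_{t_{k+1}}-W_{t_k}),\\
\cJ_{T,h}^U=\bE\Big[\sum_{k<T/h}h\,c(\bar X_k,\bar\mu_k,U_{t_k})+c_T(\bar X_{T/h},\bar\mu_{T/h})\Big],\qquad V_T^h=\inf_{U\in\Uadm^h}\cJ^U_{T,h}.
\end{gather*}

The rates are
\begin{equation}\label{Eomega}
\omega_p(h)=h^{\frac{2p-1}{3p-2}}\quad(1<p<\infty),\qquad \omega_1(h)=h\sqrt{\log(1/h)} .
\end{equation}
In every case $\omega_p(h)/h\to\infty$ as $h\downarrow0$.

When $\sigma$ is constant, $P_r\mu$ denotes the convolution of $\mu$ with $\cL(\sigma W_r)$. The maps $P_r$ form a semigroup. Since $X_t+\sigma(W_{t+r}-W_t)$ has law $P_r\mu_t$,
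\begin{equation}\label{Eheat}
\cW_p(P_r\mu,P_r\nu)\le\cW_p(\mu,\nu),\qquad \cW_p(\mu_{t+r},P_r\mu_t)\le r\sup|b| .
\end{equation}

\begin{remark}\label{Rkink}
Assumption~\ref{Asmooth} cannot be dropped. Take $d=1$, $b=0$, $\sigma=1$, $\Act=[-1,1]$, $c_T=0$ and $c=|\sin x-\zeta|$. Then $V_T=0$. Given $\cF_{t_k}$, on the event $|\cos X_{t_k}|\ge1/2$, the mean distance of $\sin X_t$ from any constant is at least of order $(t-t_k)^{1/2}$. Hence $\widetilde V_T^h$ is at least of order $h^{1/2}$.
\end{remark}

\section{Time Regularity of the Mean-Field Flow}\label{Sreg}

In this section only Assumption~\ref{Alip} is used. Fix $U\in\Uadm$ and write $b_t,\sigma_t$ for the coefficients along the solution. Here $h\in(0,1/4]$ is an arbitrary time increment.

\subsection{A multiscale coupling}

We compare a Brownian path on $[0,t]$ with one on $[0,t+h]$. The two endpoints will be much closer than $h^{1/2}$, and the paths will agree until time $t-r$ except with probability $O(h/r)$. The control cannot separate the two states while the paths agree.

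\begin{lemma}\label{Lcoupling}
Let $n\ge0$ be an integer with $\ell:=2^{n+2}h\le t\le T-h$. For $0\le j\le n$ put $r_j=2^{-j}\ell$ and $s_j=t-r_j$. Let $\alpha_j\in L^{2p}$ be $\cF_{s_j}$-measurable, and define
\[
R_j(u)=X_u-\alpha_j-\sigma_{s_j}(W_u-W_{s_j}).
\]
Then
\begin{equation}\label{Ecoupling}
\cW_p(\mu_t,\mu_{t+h})^p\le C\Big(\frac h{\sqrt\ell}\Big)^p+C\sum_{j=0}^n\frac h{r_j}\Big(\|R_j(t)\|_{2p}^p+\|R_j(t+h)\|_{2p}^p\Big).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Likelihood ratios.} Put $\lambda=(1+h/\ell)^{1/2}$, so that $0\le\lambda-1\le h/(2\ell)$. Let
\[
\xi=W_t-W_{s_0},\qquad \xi'=\lambda^{-1}(W_{t+h}-W_{s_0}),\qquad w_j=W_{s_j}-W_{s_0}.
\]
On $\Omega\times\RR^d$, with second coordinate $z$, let $Q$ and $Q'$ be the images of $\bP$ under $(\mathrm{id},\xi)$ and $(\mathrm{id},\xi')$. Set $\cG_j=\cF_{s_j}\otimes\mathcal B(\RR^d)$. Given $\cF_{s_j}$, the law of $z$ is
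\[
\mathcal N(w_j,r_jI)\quad\text{under }Q,\qquad \mathcal N\big(\lambda^{-1}w_j,\lambda^{-2}(r_j+h)I\big)\quad\text{under }Q' .
\]
Thus $Q'$ has a positive density $L_j$ with respect to $Q$ on $\cG_j$. Our choice of $\lambda$ gives $L_0=1$.

For normal densities $g_0,g_1$ on $\RR$ with variances $v_0,v_1$, where $v_1<2v_0$, and with means that differ by $m$,
\[
\int\frac{g_1^2}{g_0}=\Big(1-\big(1-\tfrac{v_1}{v_0}\big)^2\Big)^{-1/2}\exp\Big(\frac{m^2}{2v_0-v_1}\Big).
\]
Apply this to one coordinate of the two conditional laws, in either order. Put $\theta=h/r_j\le1/4$. Both variances lie in $[r_j,(1+\theta)r_j]$, so $|1-v_1/v_0|\le\theta$ and $2v_0-v_1\ge r_j/2$. The difference $m$ is centered Gaussian with variance at most $h^2/(4\ell)\le\theta^2r_j/4$. The exponential therefore has expectation at most $(1-\theta^2)^{-1/2}$. Multiplying over coordinates, both $\bE_QL_j^2$ and $\bE_{Q'}L_j^{-2}$ are at most $(1-\theta^2)^{-d}$. Hence
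\begin{equation}\label{Echi}
\|L_j-1\|_{L^2(Q)}+\|L_j^{-1}-1\|_{L^2(Q')}\le Ch/r_j .
\end{equation}

\textbf{Step 2: Decomposition by the last time of agreement.} Define
\[
a_j=\prod_{i<j}\min\{1,L_{i+1}/L_i\},\qquad a_j'=\prod_{i<j}\min\{1,L_i/L_{i+1}\},\qquad 0\le j\le n .
\]
Both sequences decrease from $1$, and $a_j=a_j'L_j$. So the measures $a_jQ$ and $a_j'Q'$ agree on $\cG_j$. Put $f_j=a_j-a_{j+1}$ for $j<n$ and $f_n=a_n$, and define $f_j'$ in the same way. These functions are nonnegative, $\sum_jf_j=\sum_jf_j'=1$, and
\begin{equation}\label{Eagree}
f_jQ=f_j'Q'\quad\text{on }\cG_j .
\end{equation}
For $j<n$ we have $f_j=a_j'(L_j-L_{j+1})^+$ and $f_j'=a_j(L_j^{-1}-L_{j+1}^{-1})^+$. By \eqref{Echi},
\begin{equation}\label{Ef}
\|f_j\|_{L^2(Q)}+\|f_j'\|_{L^2(Q')}\le Ch/r_j .
\end{equation}
This also holds for $j=n$, because $r_n=4h$.

\textbf{Step 3: An intermediate law.} The variable $Z_j=\alpha_j+\sigma_{s_j}(z-w_j)$ is $\cG_j$-measurable. By \eqref{Eagree},
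\[
\pi:=\sum_j(Z_j)_\#(f_jQ)=\sum_j(Z_j)_\#(f_j'Q')
\]
is a well-defined probability measure. Under $Q$ we have $X_t-Z_j=R_j(t)$. Under $Q'$ we have $X_{t+h}-Z_j=R_j(t+h)+(\lambda-1)\sigma_{s_j}z$. Consequently
\begin{align*}
\cW_p(\mu_t,\pi)^p&\le\sum_j\bE_Q\big[f_j|R_j(t)|^p\big],\\
\cW_p(\mu_{t+h},\pi)^p&\le C\sum_j\bE_{Q'}\big[f_j'|R_j(t+h)|^p\big]+C(h/\ell)^p\,\bE|\xi'|^p .
\end{align*}
Since $\xi'\sim\mathcal N(0,\ell I)$, the claim follows from \eqref{Ef}, the Cauchy-Schwarz inequality and the triangle inequality.
\end{proof}

\subsection{The modulus of continuity}

\begin{theorem}\label{Treg}
Suppose Assumption~\ref{Alip} holds. Let $U\in\Uadm$, $0<h\le1/4$ and $0\le t\le T-h$.
\begin{itemize}
\item[(i)] We have
\[
\cW_p(\mu_t,\mu_{t+h})\le\frac{Ch}{\sqrt{t+h}}+C\begin{cases}\omega_p(h),&p>1,\\ h\log(1/h),&p=1.\end{cases}
\]
\item[(ii)] If $p=1$ and $\sigma$ is constant, then $\int_0^{T-h}\cW_1(\mu_s,\mu_{s+h})\,ds\le C\omega_1(h)$.
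\end{itemize}
\end{theorem}

\begin{proof}
(i) For $t<4h$ use \eqref{Ehalf}. Otherwise let $n\ge0$ be the largest integer with
\begin{equation}\label{Eell}
\ell=2^{n+2}h\le\min\big\{t,\,4h^{\frac{2p-2}{3p-2}}\big\}.
\end{equation}
Then $n\le\log_2(1/h)$ and $h/\sqrt\ell\le Ch/\sqrt t+Ch^{(2p-1)/(3p-2)}$. Take $\alpha_j=X_{s_j}$, so that
\[
R_j(u)=\int_{s_j}^ub_s\,ds+\int_{s_j}^u(\sigma_s-\sigma_{s_j})\,dW_s .
\]
By \eqref{Ehalf}, $\|\sigma_s-\sigma_{s_j}\|_{2p}\le C(s-s_j)^{1/2}$. The BDG inequality then gives $\|R_j(u)\|_{2p}\le Cr_j$ for $u\in\{t,t+h\}$. The sum in \eqref{Ecoupling} is therefore at most $Ch\sum_jr_j^{p-1}$. For $p=1$ this equals $Ch(n+1)$. For $p>1$ it is at most $Ch\ell^{p-1}\le C\omega_p(h)^p$, because
\begin{equation}\label{Eexponent}
1+\frac{2(p-1)^2}{3p-2}=\frac{p(2p-1)}{3p-2}.
\end{equation}

(ii) Extend $b_s$ by zero outside $[0,T]$, and put
\[
B_t=\int_0^tb_s\,ds,\qquad \beta_r(t)=r^{-1}(B_t-2B_{t-r}+B_{t-2r}).
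\]
We now extrapolate the drift from the preceding interval:
\begin{equation}\label{Epredictor}
\alpha_j=X_{s_j}+B_{s_j}-B_{s_j-r_j}.
\end{equation}
Since $\sigma$ is constant, $R_j(t)=r_j\beta_{r_j}(t)$ and $|R_j(t+h)-R_j(t)|\le Kh$. Let
\[
\Lambda_h(t)=\sum_{0\le i\le\log_2(1/h)}\|\beta_{2^{i+2}h}(t)\|_2 .
\]
For $t\ge4h$, Lemma~\ref{Lcoupling} with the choice \eqref{Eell} gives
\[
\cW_1(\mu_t,\mu_{t+h})\le Ch\big(t^{-1/2}+1+\Lambda_h(t)\big).
\]
Pathwise, $\beta_r$ is the convolution of $s\mapsto b_s$ with $r^{-1}(1_{[0,r]}-1_{[r,2r]})$. At frequency $\tau$, the Fourier transform of this kernel has modulus
\[
\frac{|1-e^{-\mathrm{i}r\tau}|^2}{r|\tau|}\le\min\Big\{r|\tau|,\frac4{r|\tau|}\Big\}.
\]
The sum of the squares over $r=2^ih$, $i\in\ZZ$, is bounded by an absolute constant. By Plancherel's theorem,
\begin{equation}\label{Esquare}
\sum_{i\in\ZZ}\int_\RR|\beta_{2^ih}(t)|^2\,dt\le C\int_0^T|b_s|^2\,ds\le C .
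\end{equation}
Taking expectations and applying the Cauchy-Schwarz inequality in $(i,t)$ yields
\begin{equation}\label{ELambda}
\int_0^T\Lambda_h(t)\,dt\le C\sqrt{\log(1/h)} .
\end{equation}
The times $t<4h$ contribute at most $Ch^{3/2}$, and (ii) follows.
\end{proof}

\begin{remark}\label{Rneeded}
Better bounds are known in three special cases. If $\sigma=0$, the flow is $K$-Lipschitz. If $\sigma$ is constant and invertible, the Fisher information of $\mu_t$ is locally integrable on $(0,T]$ \cite{Fol}, so the flow is locally absolutely continuous in $\cW_2$ there \cite[Theorem~8.3.1]{AGS}. If $b$ and $\sigma$ depend only on the state, then $(X_{\lambda t})_t$ solves the equation with coefficients $\lambda b$ and $\sqrt\lambda\,\sigma$, and the usual stability estimate gives the modulus $Ch/\sqrt t$. Our examples use both degeneracy and control.
\end{remark}

\section{Convergence Rates and Near Optimality for the Discrete-Time Models}\label{Supper}

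Put $q=\max\{p,2\}$. The next lemma shows that, up to a martingale increment, the coefficients change no faster than the flow.

\begin{lemma}\label{Ltaylor}
Suppose Assumptions~\ref{Alip} and~\ref{Asmooth} hold. Let $f\in\{b,c\}$ and $0\le s\le r\le\min\{s+2h,T\}$, and let $v$ be an $\cF_s$-measurable element of $\cP(\Act)$. Then
\[
f(X_r,\mu_r,v)-f(X_s,\mu_s,v)=M+R,\qquad M=\nabla_xf(X_s,\mu_s,v)\int_s^r\sigma_u\,dW_u ,
\]
where $\bE[M\mid\cF_s]=0$, $\|M\|_q\le Ch^{1/2}$ and $\|R\|_q\le Ch+K\cW_p(\mu_s,\mu_r)$.
\end{lemma}

\begin{proof}
Replace $\mu_r$ by $\mu_s$ and then expand in the state. This gives
\[
|R|\le K\cW_p(\mu_s,\mu_r)+Ch+C|X_r-X_s|^2 .
\]
Now use \eqref{Ehalf} and the BDG inequality.
\end{proof}

\subsection{The sampled model}

\begin{theorem}\label{Tsampled}
Suppose Assumptions~\ref{Alip} and~\ref{Asmooth} hold. If $p>1$, or if $p=1$ and $\sigma$ is constant, then
\[
0\le\widetilde V_T^h-V_T\le C\omega_p(h).
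\]
For $p=1$ and general $\sigma$, the upper bound holds with $h\log(1/h)$ in place of $\omega_1(h)$.
\end{theorem}

\begin{proof}
Write $\omega$ for the rate in the statement. It is increasing on $(0,1/4]$ and satisfies $h\le\omega(h)$ and $\omega(2h)\le2\omega(h)$. Fix $U\in\Uadm$, with solution $X$. By Theorem~\ref{Treg},
\begin{equation}\label{Eaverage}
\int_0^{T-u}\cW_p(\mu_s,\mu_{s+u})\,ds\le C\omega(h),\qquad 0<u\le2h .
\end{equation}
Define $U^h\in\Uadm^h$ to be a fixed action on $[0,h)$, and
\[
U^h_t=\frac1h\int_{t_k}^{t_{k+1}}U_s\,ds\qquad\text{for }t\in[t_{k+1},t_{k+2}).
\]
For $f\in\{b,c\}$ set $E^f_t=\int_0^t[f(X_s,\mu_s,U_s^h)-f(X_s,\mu_s,U_s)]\,ds$. Up to boundary terms bounded by $Ch$, $E^f_t$ is the sum, over $k$ with $t_{k+2}\le t$, of
\[
\frac1h\int_{t_k}^{t_{k+1}}\int_{t_{k+1}}^{t_{k+2}}\big[f(X_r,\mu_r,U_s)-f(X_s,\mu_s,U_s)\big]\,dr\,ds .
\]
Here $r\ge s$, so Lemma~\ref{Ltaylor} splits this expression as $M_k+R_k$. The variable $M_k$ is $\cF_{t_{k+2}}$-measurable, has mean zero given $\cF_{t_k}$, and satisfies $\|M_k\|_q\le Ch^{3/2}$. The BDG inequality, applied to even and odd $k$ separately, gives
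\[
\Big\|\max_m\Big|\sum_{k\le m}M_k\Big|\Big\|_q\le C\Big(\sum_k\|M_k\|_q^2\Big)^{1/2}\le Ch .
\]
By \eqref{Eaverage},
\[
\sum_k\|R_k\|_q\le Ch+\frac Kh\int_0^{2h}\int_0^{T-u}\cW_p(\mu_s,\mu_{s+u})\,ds\,du\le C\omega(h).
\]
Thus $\|\sup_t|E_t^f|\|_q\le C\omega(h)$.

Let $X^h$ be the solution under $U^h$, with flow $\mu^h$. Then
\begin{align*}
X^h_t-X_t=E^b_t&+\int_0^t\big[b(X_s^h,\mu_s^h,U_s^h)-b(X_s,\mu_s,U_s^h)\big]\,ds\\
&+\int_0^t\big[\sigma(X_s^h,\mu_s^h)-\sigma(X_s,\mu_s)\big]\,dW_s .
\end{align*}
Since $\cW_p(\mu_s^h,\mu_s)\le\|X_s^h-X_s\|_q$, the BDG and Gronwall inequalities give $\sup_t\|X_t^h-X_t\|_q\le C\omega(h)$. Finally,
\[
|\cJ_T^{U^h}-\cJ_T^U|\le\bE|E_T^c|+C\sup_t\|X_t^h-X_t\|_q\le C\omega(h).
\]
Taking the infimum over $U$ completes the proof.
\end{proof}

\subsection{The Euler-Maruyama model}

\begin{theorem}\label{Teuler}
Suppose Assumptions~\ref{Alip} and~\ref{Asmooth} hold and $\sigma$ is constant. Then
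\[
\sup_{U\in\Uadm^h}|\cJ_T^U-\cJ_{T,h}^U|\le C\omega_p(h),\qquad |V_T^h-V_T|\le C\omega_p(h).
\]
In particular, a control process that is $\epsilon$-optimal for the Euler-Maruyama model is $(\epsilon+C\omega_p(h))$-optimal in continuous time.
\end{theorem}

\begin{proof}
Fix $U\in\Uadm^h$. We first need a version of \eqref{Eaverage} at the grid points. By \eqref{Eheat},
\[
\cW_p(\mu_{t_k},\mu_{t_k+u})\le\cW_p(\mu_s,\mu_{s+u})+2Kh
\]
for $1\le k<T/h$, $s\in[t_{k-1},t_k]$ and $u\le h$. Average over $s$, and use \eqref{Ehalf} for $k=0$. This gives
\[
\sum_k\int_0^h\cW_p(\mu_{t_k},\mu_{t_k+u})\,du\le C\omega_p(h).
\]
Lemma~\ref{Ltaylor} and the BDG inequality now show, for $f\in\{b,c\}$ and $m\le T/h$, that
\[
\Big\|\sum_{k<m}\int_{t_k}^{t_{k+1}}\big[f(X_r,\mu_r,U_{t_k})-f(X_{t_k},\mu_{t_k},U_{t_k})\big]\,dr\Big\|_q\le C\omega_p(h).
\]
The noise cancels in $X_{t_m}-\bar X_m$. Taking $f=b$, we obtain
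\[
\|X_{t_m}-\bar X_m\|_q\le C\omega_p(h)+Ch\sum_{k<m}\|X_{t_k}-\bar X_k\|_q ,
\]
and hence $\|X_{t_m}-\bar X_m\|_q\le C\omega_p(h)$. Together with the case $f=c$, this proves the first bound. The other assertions follow from Theorem~\ref{Tsampled}.
\end{proof}

\section{Lower Bounds for Degenerate Additive Noise}\label{Slower}

Let $d\ge2$ and $\Act=[-1,1]\times[0,1]$, and take
\begin{equation}\label{Eplanar}
X_0=0,\qquad b(x,\mu,\zeta)=(0,\zeta_1,0,\dots,0),\qquad \sigma=\operatorname{diag}(1,0,\dots,0),\qquad c_T=0 .
\end{equation}
Only the first two coordinates move, and we call them $(z,y)$. In this section $W$ denotes the first component of the Brownian motion. The state is then $(W_t,Y_t)$, where $Y$ is any adapted $1$-Lipschitz process starting at zero. The second component of the action will enter only the cost.

\subsection{Flows of maximal speed}

For $\mu\in\cP_p(\RR^d)$ define
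\[
\Delta_h(\mu)=\inf_{r\ge h/16}\cW_p(\mu,P_r\mu).
\]
By \eqref{Eheat}, the function $\Delta_h$ is $2$-Lipschitz and satisfies $\Delta_h(P_u\mu)\le\Delta_h(\mu)$.

\begin{lemma}\label{Lfast}
There is $\gamma_0>0$, depending only on $p$, with the following property. Let $I\subset[0,T]$ be an interval of positive length and let $h$ be sufficiently small. Then there are an adapted $1$-Lipschitz process $Y$ and a Borel set $G\subset I$ such that:
\begin{itemize}
\item[(i)] $Y$ vanishes outside the interior of $I$. On each grid interval $[t_k,t_{k+1})$, its derivative is constant and is a function of $W_{t_0},\dots,W_{t_k}$.
\item[(ii)] $|G|\ge|I|/20$, and the laws $\nu_s=\cL(W_s,Y_s)$ satisfy $\Delta_h(\nu_s)\ge\gamma_0\,\omega_p(h)$ for all $s\in G$.
\end{itemize}
\end{lemma}

\begin{proof}
For a positive multiple $\ell$ of $2h$, call $[k\ell,(k+1)\ell)$ an $\ell$-block. Write $[s]_\ell$ for the left endpoint of the $\ell$-block that contains $s$, and set
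\[
A_\ell(s)=\dist(s,\ell\ZZ),\qquad e_\ell(s)=\sgn\cos\big(W_{[s]_\ell}/\sqrt\ell\big),
\]
with $\sgn0=1$. Derivatives in $s$ are right derivatives. We use two elementary facts.

First, $P_r$ multiplies $\cos(z/\sqrt\ell)$ by $e^{-r/(2\ell)}$, and
\begin{equation}\label{Edecay}
1-e^{-r/(2\ell)}\ge\frac h{64\ell}\qquad\text{for }r\ge h/16 .
\end{equation}
Second, every centered Gaussian variable $Z$ satisfies $\bE|\cos Z|\ge\bE\cos^2Z\ge1/2$. Conditioning on $\cF_{[s]_\ell}$ and using $e^{-1/2}\ge1/2$, we obtain
\begin{equation}\label{Ecorr}
\bE\big[1_D\,e_\ell(s)\cos(W_s/\sqrt\ell)\big]\ge\frac18\qquad\text{if }D\in\cF_{[s]_\ell}\text{ and }\bP(D)\ge\frac34 .
\end{equation}

\textbf{Case 1: $p>1$.} Let $\ell=2h\lceil h^{-p/(3p-2)}\rceil$, which is of order $h^{(2p-2)/(3p-2)}$. Let $I'$ be the union of the $\ell$-blocks contained in $I$. Put $Y_s=e_\ell(s)A_\ell(s)$ on $I'$ and $Y_s=0$ elsewhere. Then (i) holds. The set $G=\{s\in I':A_\ell(s)\ge\ell/4\}$ has measure $|I'|/2$.

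Fix $s\in G$ and $r\ge h/16$, and put $w=\cW_p(\nu_s,P_r\nu_s)$. Both measures are carried by the two lines $y=\pm A_\ell(s)$, which are at least $\ell/2$ apart. An optimal coupling therefore changes the line with probability at most $(2w/\ell)^p$. Testing against $\sgn(y)\cos(z/\sqrt\ell)$ and using \eqref{Edecay} and \eqref{Ecorr}, we get
\[
\frac h{512\,\ell}\le\frac w{\sqrt\ell}+2\Big(\frac{2w}\ell\Big)^p .
\]
So $w$ is at least a constant multiple of $\min\{h/\sqrt\ell,(h\ell^{p-1})^{1/p}\}$. By the choice of $\ell$ and \eqref{Eexponent}, both entries are of order $\omega_p(h)$.

\textbf{Case 2: $p=1$.} One scale now contributes only $O(h)$, so we superpose many scales. Let $n$ be the largest integer with $2h\,8^n\le\sqrt h$. It is of order $\log(1/h)$. For $0\le j\le n$ put $\ell_j=2h\,8^{n-j}$, $A_j=A_{\ell_j}$ and $e_j=e_{\ell_j}$. Let $I'$ be the union of the $\ell_0$-blocks contained in $I$.

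\emph{The control.} Each $\ell_{j-1}$-block consists of eight $\ell_j$-blocks. Let $\chi_j(s)=1$ on the four middle ones and $\chi_j(s)=0$ on the others. Then
\begin{equation}\label{Elacunary}
\chi_j(s)=1\text{ and }i<j\quad\Longrightarrow\quad A_i(s)\ge A_{j-1}(s)\ge2\ell_j\ge4A_j(s).
\end{equation}
For $1\le j\le n$ define
\[
\Sigma_j=\sum_{i=1}^j\chi_ie_iA_i',\qquad \kappa_j=1\big\{|\Sigma_i|\le8\sqrt n\text{ for all }1\le i<j\big\}.
\]
On $I'$ set
\[
Y_s=\frac1{9\sqrt n}\sum_{j=1}^n\kappa_j(s)\chi_j(s)e_j(s)A_j(s),
\]
and set $Y_s=0$ elsewhere. The factor $\kappa_j\chi_je_j$ is constant on each $\ell_j$-block and is known at its left endpoint, while $A_j$ vanishes at both endpoints. So $Y$ is adapted and continuous. Its derivative is $(9\sqrt n)^{-1}$ times the final value of the sequence $(\Sigma_j)$ stopped on leaving $[-8\sqrt n,8\sqrt n]$. The increments of this sequence are bounded by one, so $|Y'|\le1$. As $\ell_n=2h$, (i) holds.

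\emph{The set $G$.} Fix the Brownian path and let $s$ be uniform on $I'$. On each $\ell_j$-block, the functions $\Sigma_1,\dots,\Sigma_{j-1}$ and $\chi_je_j$ are constant, and $A_j'$ has mean zero. Hence $(\Sigma_j)$ is a martingale in $j$. By Kolmogorov's inequality, $\kappa_n$ vanishes on at most a fraction $1/64$ of $I'$. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{Egood1}
\bP(\kappa_n(s)=1)\ge3/4
\end{equation}
fails on at most a fraction $1/16$ of $I'$.

Each function $\chi_jA_j/\ell_j$ takes values in $[0,1/2]$ and has mean $1/8$ on $I'$. Therefore
\begin{equation}\label{Egood2}
\sum_{j=1}^n\chi_j(s)A_j(s)/\ell_j\ge n/16
\end{equation}
holds on at least a fraction $1/8$ of $I'$. Let $G$ be the set of $s\in I'\setminus\ell_n\ZZ$ that satisfy \eqref{Egood1} and \eqref{Egood2}. Then $|G|\ge|I'|/16\ge|I|/20$ for small $h$.

\emph{The test function.} Fix $s\in G$ and write $A_j$ for $A_j(s)>0$. From now on, sums run over the indices $j$ with $\chi_j(s)=1$. For digits $\theta_j\in\{-1,0,1\}$ put
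\[
y(\theta)=\frac1{9\sqrt n}\sum_j\theta_jA_j,\qquad \varphi(z,y(\theta))=\frac1{9\sqrt n}\sum_j\theta_jA_j\cos\big(z/\sqrt{\ell_j}\big).
\]
If $\theta$ and $\theta'$ first differ at the index $i$, then \eqref{Elacunary} gives
\[
|y(\theta)-y(\theta')|\ge\frac{A_i/3}{9\sqrt n},\qquad |\varphi(z,y(\theta))-\varphi(z,y(\theta'))|\le\frac{8A_i/3}{9\sqrt n}.
\]
Also $|\partial_z\varphi|\le\frac19\sum_j\sqrt{\ell_j}\le1$. Thus $\varphi$ is well defined and $9$-Lipschitz on the union of the lines $y=y(\theta)$. This union carries both $\nu_s$ and $P_r\nu_s$.

Since $\kappa_j\ge\kappa_n$, \eqref{Egood1} allows us to apply \eqref{Ecorr} with $D=\{\kappa_j(s)=1\}$. For $r\ge h/16$, using also \eqref{Edecay} and \eqref{Egood2},
\begin{align*}
9\,\cW_1(\nu_s,P_r\nu_s)&\ge\frac1{9\sqrt n}\sum_jA_j\big(1-e^{-r/(2\ell_j)}\big)\,\bE\big[\kappa_j(s)e_j(s)\cos\big(W_s/\sqrt{\ell_j}\big)\big]\\
&\ge\frac1{9\sqrt n}\cdot\frac h{512}\cdot\frac n{16}.
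\end{align*}
The right-hand side is of order $\omega_1(h)$.
\end{proof}

By \eqref{Eheat}, these flows satisfy $\cW_p(\nu_s,\nu_{s+h})\ge\gamma_0\omega_p(h)-h$ for $s\in G\cap[0,T-h]$. Hence the rate $\omega_p$ cannot be improved in Theorem~\ref{Treg}(i) for $p>1$, or in Theorem~\ref{Treg}(ii).

\subsection{From a fast flow to a cost function}

We split a reference flow into two families of short arcs, and charge the controller for the distance from the current law to the family it names. A controller might try to slow the flow down and stay near one family. The next lemma rules this out, because the motion comes from $P_r$, which the control cannot affect.

Fix $I$, $h$ and $G$ as in Lemma~\ref{Lfast}. Let $(\nu_s)_{s\in[0,T]}$ be any flow of \eqref{Eplanar} that agrees on $I$ with the flow of that lemma. Let $S_0,S_1$ be a Borel partition of $[0,T]$ with
\begin{equation}\label{Epartition}
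S_v\cap I=\{s\in I:\lfloor4s/h\rfloor\equiv v \bmod 2\}.
\end{equation}
Define the $1$-Lipschitz functions
\begin{equation}\label{EF}
F_v(\mu)=\min\Big\{1,\ \inf_{s\in S_v}\cW_p(\mu,\nu_s)\Big\},\qquad v\in\{0,1\}.
\end{equation}
We will also apply the lemma to empirical measures. For a continuous curve $m=(m_t)_{t\le T}$ in $\cP_p(\RR^d)$ and $t\le T-h/2$, we therefore introduce the defect
\[
D_m(t)=\Big|\int\cos z\,dm_t-e^{-t/2}\Big|+\frac1h\int_0^{h/2}\cW_p(m_{t+r},P_rm_t)\,dr .
\]
Every flow $\mu$ of \eqref{Eplanar} satisfies $\int\cos z\,d\mu_t=e^{-t/2}$, and so $D_\mu\le h$ by \eqref{Eheat}.

\begin{lemma}\label{Lrigid}
There is $\gamma_1>0$, depending only on $p$ and $T$, such that the following holds when $h$ is sufficiently small in terms of $p,T,|I|$. For every continuous curve $m$,
\[
\sum_{k<T/h}\ \min_{v\in\{0,1\}}\int_{t_k}^{t_{k+1}}F_v(m_t)\,dt\ \ge\ \gamma_1|I|\,\omega_p(h)-\int_0^{T-h/2}D_m(t)\,dt .
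\]
\end{lemma}

\begin{proof}
Put
\[
\gamma_T=\tfrac12e^{-T/2},\qquad \delta=\gamma_0\omega_p(h)/16,\qquad \eta=\gamma_T\delta/2 .
\]
For small $h$ we have $h\le\eta\le\min\{\delta/4,1/12\}$. Note that $|e^{-s/2}-e^{-s'/2}|\ge\gamma_T|s-s'|$ on $[0,T]$.

Call a grid interval $H$ \emph{good} if it contains $s^*-\delta$ for some $s^*\in G$ with $\dist(s^*,\RR\setminus I)\ge3\delta$. For small $h$ there are at least $(|G|-6\delta)/h\ge|I|/(40h)$ good intervals. Fix one, together with $s^*$, and let $H^-$ be its first half. Fix $v\in\{0,1\}$.

\textbf{Step 1: Separation along the reference flow.} Let $s\in[s^*-2\delta,s^*]$. Then
\[
\Delta_h(\nu_s)\ge\Delta_h(P_{s^*-s}\nu_s)\ge\Delta_h(\nu_{s^*})-2(s^*-s)\ge12\delta .
\]
Take $s'\in[0,T]$ with $r:=|s-s'|\ge h/16$. We claim that
\[
\cW_p(\nu_s,\nu_{s'})\ge\cW_p(\nu_s,P_r\nu_s)-r\ge12\delta-r .
\]
For $s'>s$ this follows directly from \eqref{Eheat}. For $s'<s$, first apply the contraction $P_r$ to both measures and then use $\cW_p(P_r\nu_{s'},\nu_s)\le r$. Testing against $\cos z$ also gives $\cW_p(\nu_s,\nu_{s'})\ge\gamma_Tr$. Distinguishing $r\le6\delta$ from $r>6\delta$, we find $\cW_p(\nu_s,\nu_{s'})\ge6\gamma_T\delta=12\eta$. Hence
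\begin{equation}\label{Esep}
F_v(\nu_s)\ge12\eta\qquad\text{if }s\in[s^*-2\delta,s^*]\text{ and }\dist(s,S_v)\ge h/16 .
\end{equation}

\textbf{Step 2: Nearby measures follow the reference flow.} Let $t\in H^-$, and suppose that
\begin{equation}\label{Enear}
F_v(m_t)+\Big|\int\cos z\,dm_t-e^{-t/2}\Big|<\eta .
\end{equation}
Then there is $s_0\in S_v$ with $\cW_p(m_t,\nu_{s_0})<\eta$ and $|e^{-s_0/2}-e^{-t/2}|<\eta$. The second inequality gives $|s_0-t|<\delta/2$. For $r\in[0,h/2]$ it follows that
\[
s_0+r\in[s^*-2\delta,s^*],\qquad \cW_p(P_rm_t,\nu_{s_0+r})\le\eta+r\le2\eta .
\]
By \eqref{Epartition}, $\dist(s_0+r,S_v)\ge h/16$ for a set of $r\in[0,h/2]$ of measure $h/8$. For these $r$, \eqref{Esep} gives $F_v(P_rm_t)\ge10\eta$. Therefore \eqref{Enear} implies $\int_0^{h/2}F_v(P_rm_t)\,dr\ge\eta h$.

\textbf{Step 3: Summation.} Whether or not \eqref{Enear} holds, we obtain
\[
\eta\le F_v(m_t)+D_m(t)+\frac1h\int_HF_v(m_u)\,du\qquad\text{for all }t\in H^- .
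\]
Integrating over $H^-$ gives
\[
\int_HF_v(m_u)\,du\ge\frac{\eta h}3-\int_{H^-}D_m(t)\,dt .
\]
This holds for both values of $v$. Summing over the good intervals proves the lemma.
\end{proof}

\subsection{Sharpness of the rates}

\begin{theorem}\label{Tlower}
Let $1\le p<\infty$, $d\ge2$ and $T>0$, and consider the dynamics \eqref{Eplanar}. There are $\gamma,h_0>0$, depending only on $p$ and $T$, for which the following hold. In each part the running cost takes values in $[0,1]$, does not depend on the state, is affine in the action, and is $1$-Lipschitz in $\cW_p$.
\begin{itemize}
\item[(i)] For every time step $h\le h_0$ there is a running cost with $\widetilde V_T^h-V_T\ge\gamma\,\omega_p(h)$.
\item[(ii)] For every time step $h\le h_0$ there is a running cost, depending only on the law, with $V_T-V_T^h\ge\gamma\,\omega_p(h)$.
\item[(iii)] For every positive function $\varrho$ with $\varrho(h)\to0$ as $h\downarrow0$, there is a single running cost with
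\[
\limsup_{h\downarrow0}\frac{\widetilde V_T^h-V_T}{\varrho(h)\,\omega_p(h)}=\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $I=[0,T]$, let $Y$ and $\nu$ be given by Lemma~\ref{Lfast}, and set
\begin{equation}\label{Ecost}
c(\mu,\zeta)=(1-\zeta_2)F_0(\mu)+\zeta_2F_1(\mu).
\end{equation}
The control $(Y_t',1_{S_1}(t))$ has zero cost, so $V_T=0$.

Now let $U\in\Uadm^h$, with flow $\mu$. On each grid interval, its expected cost is a convex combination of $\int F_0(\mu_t)\,dt$ and $\int F_1(\mu_t)\,dt$. By Lemma~\ref{Lrigid} and $D_\mu\le h$,
\[
\cJ_T^U\ge\gamma_1T\omega_p(h)-Th\ge\tfrac12\gamma_1T\omega_p(h)
\]
for small $h$.

(ii) Use the same flow and take $c=F_0$. Every grid time belongs to $S_0$. The control $(Y',0)$ lies in $\Uadm^h$, and its Euler chain has the laws $\nu_{t_k}$. Hence $V_T^h=0$. On the other hand, Lemma~\ref{Lrigid} gives $\cJ_T^U\ge\frac12\gamma_1T\omega_p(h)$ for every $U\in\Uadm$.

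(iii) Choose disjoint intervals $I_1,I_2,\dots\subset[T/2,T)$ of positive length. Choose time steps $h_i\downarrow0$ so small that Lemmas~\ref{Lfast} and~\ref{Lrigid} apply to $(I_i,h_i)$ and
\[
Th_i\le\tfrac12\gamma_1|I_i|\,\omega_p(h_i),\qquad \varrho(h_i)\le|I_i|/i .
\]
Let $Y$ be the sum of the corresponding processes. They vanish outside disjoint intervals, so $Y$ is $1$-Lipschitz. Let $\nu$ be its flow. Define $S_0,S_1$ on $I_i$ by \eqref{Epartition} with step $h_i$, and put all remaining times in $S_0$. With the cost \eqref{Ecost} we again have $V_T=0$. The argument of (i), applied with $I_i$, gives
\[
\widetilde V_T^{h_i}\ge\tfrac12\gamma_1|I_i|\,\omega_p(h_i)\ge\tfrac12\gamma_1\,i\,\varrho(h_i)\,\omega_p(h_i).\qedhere
\]
\end{proof}

\begin{remark}
Parts (i) and (iii) bound the loss of every control in $\Uadm^h$. They therefore apply to every method that produces piecewise constant controls on the grid, including the finite model approximations of \cite[Section~6]{PY}.

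For $p=1$, the steps in (iii) can also be chosen so that $|I_i|\,\omega_1(h_i)/h_i\to\infty$. Then $h^{-1}\int_{T/2}^{T-h}\cW_1(\nu_s,\nu_{s+h})\,ds$ is unbounded in $h$. So the law of a planar process with bounded drift and additive noise can have infinite $\cW_1$-length on $[T/2,T]$.
\end{remark}

\section{Sharp Rates for $N$-Particle Interacting Diffusions}\label{Sparticles}

In this section $p=1$, $d\ge3$ and $\sigma$ is constant. We write $\delta_N=N^{-1/d}$. The particles solve
\[
dX_t^i=b(X_t^i,\mu_t^N,U_t^i)\,dt+\sigma\,dW_t^i,\qquad X_0^i=x,\qquad \mu_t^N=\frac1N\sum_{i=1}^N\delta_{X_t^i}.
\]
Control is centralized: $(W^1,\dots,W^N)$ is a Brownian motion for a common filtration $(\cF_t)$, and every $U^i$ is progressively measurable for it. The cost is
\[
\frac1N\sum_{i=1}^N\bE\Big[\int_0^Tc(X_t^i,\mu_t^N,U_t^i)\,dt+c_T(X_T^i,\mu_T^N)\Big].
\]
Let $V_T^N$ be its infimum, and let $\widetilde V_T^{N,h}$ be its infimum over controls that are constant on grid intervals. Constants do not depend on $N$.

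For a signed measure of total mass zero, let $\|\cdot\|_*$ be the supremum of its integrals against $1$-Lipschitz functions. Thus $\cW_1(\mu,\nu)=\|\mu-\nu\|_*$. We use the following case of \cite[Theorem~1]{FG}. For $d\ge3$, the empirical measure $\hat\lambda$ of $N$ independent samples from $\lambda$ satisfies
\begin{equation}\label{EFG}
\bE\|\hat\lambda-\lambda\|_*\le C\delta_N\Big(\int|y-x|^2\lambda(dy)\Big)^{1/2}.
\end{equation}

The same bound holds for independent $\xi_i$ with different laws $\lambda_i$, where now $\lambda=N^{-1}\sum_i\lambda_i$. To see this, draw $N$ independent uniform labels. At the first appearance of the label $i$ record $\xi_i$, and at each later appearance record a fresh sample from $\lambda_i$. The recorded points are independent with law $\lambda$, and their empirical measure $\hat\lambda$ satisfies
\[
\bE[\hat\lambda-\lambda\mid\xi_1,\dots,\xi_N]=\big(1-(1-1/N)^N\big)\Big(\frac1N\sum_i\delta_{\xi_i}-\lambda\Big).
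\]
The factor is at least $1/2$, so Jensen's inequality gives the claim.

In particular, let $\alpha^1,\dots,\alpha^N$ be $\cF_s$-measurable with $\|\alpha^i-x\|_2\le C$, and let $m$ be their empirical measure. Conditioning on $\cF_s$ gives
\begin{equation}\label{Esampling}
\bE\Big\|\frac1N\sum_i\delta_{\alpha^i+\sigma(W^i_{s+r}-W^i_s)}-P_rm\Big\|_*\le C\delta_N,\qquad 0\le r\le T-s .
\end{equation}

\begin{lemma}\label{Lempirical}
Suppose Assumption~\ref{Alip} holds. For every centralized control and every $0<h\le\min\{1/4,T\}$,
\[
\int_0^{T-h}\bE\,\cW_1(\mu_t^N,\mu_{t+h}^N)\,dt\le C\big(\omega_1(h)+\min\{h^{1/2},\delta_N\}\big).
\]
\end{lemma}

\begin{proof}
Following each particle shows that the integrand is at most $Ch^{1/2}$. It therefore suffices to bound the integral over $t\ge4h$ by $C(\omega_1(h)+\delta_N)$.

Choose $n$ and $\ell$ by \eqref{Eell}, and let $r_j,s_j$ be as in Lemma~\ref{Lcoupling}. Define $\alpha_j^i$ by \eqref{Epredictor} for particle $i$, with the corresponding $\beta_r^i$ and $\Lambda_h^i$. Let $m_j$ be the empirical measure of $(\alpha_j^i)_i$. We have
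\[
X_t^i=\alpha_j^i+\sigma(W_t^i-W^i_{s_j})+r_j\beta^i_{r_j}(t).
\]
Subtract these identities for $j$ and $j+1$. Since $s_{j+1}-s_j=r_{j+1}$, \eqref{Esampling} yields
\begin{equation}\label{Eincrement}
\bE\|m_{j+1}-P_{r_{j+1}}m_j\|_*\le C\delta_N+\frac{r_j}N\sum_i\big(\|\beta^i_{r_j}(t)\|_2+\|\beta^i_{r_{j+1}}(t)\|_2\big).
\end{equation}
Because $r_n=4h$, it also yields
\[
\bE\|\mu_t^N-P_{r_n}m_n\|_*+\bE\|\mu_{t+h}^N-P_{r_n+h}m_n\|_*\le C(h+\delta_N).
\]

Put $\Gamma_r=P_r-P_{r+h}$. This is convolution with a signed measure of total variation at most $Ch/r$, so its operator norm for $\|\cdot\|_*$ is at most $Ch/r$. Since $r_j=2r_{j+1}$,
\[
\Gamma_{r_n}m_n=\Gamma_\ell m_0+\sum_{j<n}\Gamma_{r_{j+1}}\big(m_{j+1}-P_{r_{j+1}}m_j\big).
\]
Rescaling a Gaussian vector gives $\|\Gamma_\ell m_0\|_*\le Ch/\sqrt\ell$. Using \eqref{Eincrement} and $\sum_jh/r_j\le1/2$, we conclude that
\[
\bE\,\cW_1(\mu_t^N,\mu_{t+h}^N)\le C\delta_N+Ch\Big(t^{-1/2}+1+\frac1N\sum_i\Lambda_h^i(t)\Big).
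\]
The bound \eqref{ELambda} used only the boundedness of the drift, so it applies to each $\Lambda_h^i$. Integrating in $t$ completes the proof.
\end{proof}

\begin{theorem}\label{Tparticles}
Let $p=1$ and $d\ge3$, and put
\[
\omega(N,h)=h\sqrt{\log(1/h)}+\min\{h^{1/2},N^{-1/d}\}.
\]
\begin{itemize}
\item[(i)] Suppose Assumptions~\ref{Alip} and~\ref{Asmooth} hold and $\sigma$ is constant. Then $0\le\widetilde V_T^{N,h}-V_T^N\le C\omega(N,h)$ for all $N\ge1$.
\item[(ii)] There are $K,\gamma,h_0>0$, depending only on $d$ and $T$, with the following property. For every $N\ge1$ and every time step $h\le h_0$, some model as in (i) has $\widetilde V_T^{N,h}-V_T^N\ge\gamma\,\omega(N,h)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Average and delay each $U^i$ as in the proof of Theorem~\ref{Tsampled}, and let $E^{f,i}$ be the error process of particle $i$. The measure $\mu_s^N$ is $\cF_s$-measurable. Hence the decomposition in Lemma~\ref{Ltaylor} remains valid, with
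\[
\bE|R|\le Ch+K\,\bE\,\cW_1(\mu_s^N,\mu_r^N).
\]
The martingale terms are estimated as before, and Lemma~\ref{Lempirical} replaces \eqref{Eaverage}. This gives $\bE\sup_t|E_t^{f,i}|\le C\omega(N,h)$.

Let $X^{i,h}$ be the states under the delayed controls. The noise cancels in $X^{i,h}-X^i$, and the distance between the two empirical measures is at most $N^{-1}\sum_i|X_t^{i,h}-X_t^i|$. Gronwall's inequality therefore gives, pathwise,
\[
\sup_t\frac1N\sum_i|X_t^{i,h}-X_t^i|\le\frac CN\sum_i\sup_t|E_t^{b,i}| .
\]
So the two costs differ by at most $C\omega(N,h)$.

(ii) \textbf{Large $N$.} Use the model of Theorem~\ref{Tlower}(i). If each particle runs the zero-cost control with its own noise, the states at time $t$ are independent with law $\nu_t$. By \eqref{EFG}, $V_T^N\le C\delta_N$.

Under any centralized control, the first coordinates are independent Brownian motions. Together with \eqref{Esampling}, this gives
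\[
\bE D_{\mu^N}(t)\le N^{-1/2}+h+C\delta_N .
\]
For piecewise constant controls, the realized cost on a grid interval is a convex combination of $\int F_0(\mu_t^N)\,dt$ and $\int F_1(\mu_t^N)\,dt$. Applying Lemma~\ref{Lrigid} to each path of $\mu^N$, we obtain
\[
\widetilde V_T^{N,h}-V_T^N\ge\gamma_1T\omega_1(h)-C(h+\delta_N).
\]
This proves the claim for small $h$ when $\delta_N\le\gamma_2\,\omega_1(h)$, for a sufficiently small constant $\gamma_2>0$.

\textbf{Remaining $N$.} If $\delta_N>\gamma_2\,\omega_1(h)$, then $\omega(N,h)\le C\min\{h^{1/2},\delta_N\}$. Let $\Pi$ be the projection onto the cube $[-1,1]^d$. Take $X_0^i=0$ and
\[
b=0,\qquad \sigma=I,\qquad \Act=\cP([-1,1]^d),\qquad c(\mu,\zeta)=\cW_1(\Pi_\#\mu,\zeta),\qquad c_T=0 .
\]
The action space is compact for $\cW_1$, and $V_T^N=0$.

Consider a piecewise constant control and a time $t\in[t_k+h/2,t_{k+1})$ with $t\ge T/2$. Let $(\hat X^j)_j$ be a conditionally independent copy of $(X_t^j)_j$ given $\cF_{t_k}$, with empirical measure $\hat\mu$. The actions are $\cF_{t_k}$-measurable. By the triangle inequality, the expected running cost at time $t$ is at least
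\[
\frac12\,\bE\,\cW_1(\Pi_\#\mu_t^N,\Pi_\#\hat\mu)\ge\frac1{2N}\sum_i\bE\min_j|\Pi X_t^i-\Pi\hat X^j| .
\]
For $0<\eta\le1/2$, the minimum is at least $\eta$ whenever $X_t^i\in[-1/2,1/2]^d$ and $|X_t^i-\hat X^j|>\eta$ for all $j$. The first event has probability at least some $\gamma_3=\gamma_3(d,T)>0$. The vector $X_t^i-\hat X^j$ is centered Gaussian, with covariance at least $hI$ for $j=i$ and at least $TI$ for $j\ne i$. So the second event fails with probability at most
\[
C(\eta/\sqrt h)^d+CN\eta^d .
\]
This is at most $\gamma_3/2$ if $\eta$ is a small constant multiple of $\min\{h^{1/2},\delta_N\}$. The expected running cost is then at least $\gamma_3\eta/4$. Integrating over $t$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{Tparticles} has three regimes. Up to $N\asymp h^{-d/2}$, the worst-case loss has the order $h^{1/2}$ of the uniform estimates in \cite{PY}. It then decreases like $N^{-1/d}$. From $N\asymp\omega_1(h)^{-d}$ onwards, it has the McKean-Vlasov order $h\sqrt{\log(1/h)}$.
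\end{remark}

\section{Conclusion}

For bounded Lipschitz data whose drift and running cost have Lipschitz gradients in the state, the worst-case loss of piecewise constant relaxed controls is governed by the speed of the mean-field flow. In dimension $d\ge2$ this loss is of order $h^{(2p-1)/(3p-2)}$ for $\cW_p$-Lipschitz interactions with $1<p<\infty$. For $p=1$ and additive noise it is of order $h\sqrt{\log(1/h)}$, and for $d\ge3$ we have also determined its dependence on the number of particles.

Two questions remain open here. For $p=1$ and non-constant $\sigma$, we have only located the rate between $h\sqrt{\log(1/h)}$ and $h\log(1/h)$. Our upper bound for the Euler-Maruyama model is limited to constant $\sigma$.

\end{document}
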